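# A Short Proof of Order Optimality for Lavrentiev Regularization with the Rule of Raus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider equations $Ax=y$ with a bounded, non-negative, self-adjoint and injective operator $A$ on a Hilbert space and data of known noise level. Nair and Tautenhahn proved that Lavrentiev regularization with the rule of Raus is order optimal on source sets generated by a concave source function $\varphi$. We obtain this theorem from one tangent line to $\varphi$ and one application of the Cauchy–Schwarz inequality. With $m$ applications, the argument covers the iterated method of order $m$ when $\varphi^{1/m}$ is concave. No assumption is added, and in both cases the constant is smaller than the original one.

**Keywords:** *Ill-posed problems, Lavrentiev regularization, rule of Raus, general source conditions, order optimality*

**AMS subject classification:** 65J20, 47A52

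## 1. Introduction

Let $A$ be a bounded, non-negative, self-adjoint and injective operator on a Hilbert space $X$. The solution $x^\dagger$ of $Ax=y$, $y\in R(A)$, is to be recovered from data $y^\delta$ with
$$\|y-y^\delta\|\le\delta, \tag{1.1}$$
where $\delta>0$ is known. If $R(A)$ is not closed, this requires regularization. *Lavrentiev's method* uses the approximations
$$x_\alpha^\delta=(A+\alpha I)^{-1}y^\delta\qquad(\alpha>0). \tag{1.2}$$

The main theorem of Nair and Tautenhahn [5, Theorem 4.3] says that (1.2), with $\alpha$ determined by the rule of Raus [8], is order optimal for every concave source function. Their Theorem 5.2 extends this to the iterated method. Our aim is a simpler proof of both theorems, including their explicit constants.

The idea is to bound the source function by its tangent line at a point determined by the noise level. The source condition then takes the form $x^\dagger=Lw$, where $w$ is small and $L$ is an affine function of $A$. Moving $L$ across an inner product produces exactly the quantity that the rule of Raus controls.

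Section 2 contains this reformulation of the source condition, which is our only auxiliary result. Section 3 notes that it gives the *a priori* bound at once. The main theorem is proved in Section 4 and its iterated version in Section 5. Section 6 compares the argument with earlier ones.

## 2. Source conditions and order optimality

Fix $a\ge\|A\|$ and $E>0$, and let
$$M_{\varphi,E}=\{\varphi(A)v : v\in X,\ \|v\|\le E\}.$$

**Assumption A.** The function $\varphi:[0,a]\to[0,\infty)$ is continuous and strictly increasing with $\varphi(0)=0$. Moreover, $x^\dagger\in M_{\varphi,E}$, and (1.1) holds with $0<\delta\le Ea\varphi(a)$.

The error bounds in [5] are multiples of $E\rho^{-1}(\delta/E)$, where $\rho(\lambda)=\lambda\varphi^{-1}(\lambda)$. The restriction on $\delta$ says only that this expression is defined. Let $\beta\in(0,a]$ be the solution of $\beta\varphi(\beta)=\delta/E$. Then $\rho(\varphi(\beta))=\delta/E$, and therefore
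$$\varepsilon:=E\rho^{-1}\Big(\frac{\delta}{E}\Big)=E\varphi(\beta)=\frac{\delta}{\beta}. \tag{2.1}$$
As in [5, Definition 2.2], a method is *order optimal* on $M_{\varphi,E}$ if its error is at most a fixed multiple of $\varepsilon$. In [5] it is also assumed that the function $g$ given by $g(\varphi^2(\lambda))=\lambda^2\varphi^2(\lambda)$ is convex. We shall not use this function.

**Proposition 2.1.** *Let Assumption A hold and let $\varphi^{1/m}$ be concave for an integer $m\ge1$. Then there are $\theta\in[0,1]$ and $w\in X$ such that*
$$x^\dagger=L^mw,\qquad \|w\|\le\varepsilon,\qquad L=(1-\theta)I+\frac{\theta}{\beta}A. \tag{2.2}$$

**Proof.** The increasing concave function $\psi=\varphi^{1/m}$ has a finite left derivative $s\ge0$ at $\beta$, and $\psi(\lambda)\le\psi(\beta)+s(\lambda-\beta)$ on $[0,a]$. With $\theta=s\beta/\psi(\beta)$ this reads
$$\psi(\lambda)\le\psi(\beta)\,\ell(\lambda),\qquad \ell(\lambda)=1-\theta+\theta\lambda/\beta .$$
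Taking $\lambda=0$ shows that $\theta\le1$. Put $h=\varphi/\ell^m$ on $(0,a]$ and $h(0)=0$, so that $\varphi=\ell^mh$ and $0\le h\le\varphi(\beta)$. If $x^\dagger=\varphi(A)v$ with $\|v\|\le E$, then $w=h(A)v$ satisfies (2.2). ∎

For $m=1$, (2.2) writes $x^\dagger$ as an element of $R(A)$ plus a small remainder. Such decompositions are known as *approximate source conditions*; see [3] and, for Lavrentiev's method, [1]. The tangent line supplies weights $1-\theta$ and $\theta$ with sum one, and this keeps the constants below small.

## 3. A priori parameter choice

From now on we write $B=\alpha(A+\alpha I)^{-1}$. This operator is self-adjoint and commutes with $A$ and $L$. It satisfies
$$0\le B\le I,\qquad AB=\alpha(I-B),\qquad\text{hence}\quad \|AB\|\le\alpha. \tag{3.1}$$
For method (1.2) we have $x^\dagger-x_\alpha^\delta=Bx^\dagger+\alpha^{-1}B(y-y^\delta)$, so that
$$\|x_\alpha^\delta-x^\dagger\|\le\|Bx^\dagger\|+\frac{\delta}{\alpha}. \tag{3.2}$$

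The following result is [5, Theorem 3.2]. It is not needed for the main theorem.

**Theorem 3.1.** *Let Assumption A hold, let $\varphi$ be concave, and let $x_\alpha^\delta$ be given by (1.2) with $\alpha=\beta$. Then $\|x_\alpha^\delta-x^\dagger\|\le2E\rho^{-1}(\delta/E)$.*

**Proof.** Use (2.2) with $m=1$. For $\alpha=\beta$ the operator $BL=(1-\theta)B+\theta(I-B)$ has norm at most one. Hence $\|Bx^\dagger\|=\|BLw\|\le\varepsilon$. The second term in (3.2) equals $\varepsilon$ by (2.1). ∎

## 4. A posteriori parameter choice

The number $\beta$ depends on $\varphi$ and $E$. The following rule from [8] needs neither.

**Rule of Raus.** *Fix $C>1$ and take $\alpha>0$ with*
$$\|B(Ax_\alpha^\delta-y^\delta)\|=C\delta. \tag{4.1}$$

For method (1.2) we have $y^\delta-Ax_\alpha^\delta=By^\delta$, so the left-hand side of (4.1) is $\|B^2y^\delta\|$. By the spectral theorem it increases continuously from $0$ to $\|y^\delta\|$ as $\alpha$ runs through $(0,\infty)$. Thus (4.1) is solvable when $\|y^\delta\|>C\delta$.

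The constant obtained in [5, Theorems 4.3 and 5.2] for the method of order $m$ is
$$c_0=C+1+m\max\Big\{1,\frac1{C-1}\Big\}, \tag{4.2}$$
with $m=1$ for method (1.2). We now prove the main theorem.

**Theorem 4.1.** *Let Assumption A hold, let $\varphi$ be concave, and let $x_\alpha^\delta$ be given by (1.2) with $\alpha$ satisfying (4.1). Then*
$$\|x_\alpha^\delta-x^\dagger\|\le c_1E\rho^{-1}\Big(\frac\delta E\Big),\qquad c_1=1+\max\Big\{\frac1{C-1},\sqrt{C+1}\Big\}<c_0 .$$

**Proof.** Put $b=Bx^\dagger$ and define $u$ by $u\delta=\|B^2y\|=\|ABb\|$. Since $\|B^2y^\delta\|=C\delta$ and $\|B^2(y-y^\delta)\|\le\delta$, we have $C-1\le u\le C+1$. By (3.1), $u\delta\le\alpha\|b\|$, so (3.2) gives
$$\|x_\alpha^\delta-x^\dagger\|\le\Big(1+\frac1u\Big)\|b\|. \tag{4.3}$$
Write $x^\dagger=Lw$ as in (2.2). By the Cauchy–Schwarz inequality and $\delta/\beta=\varepsilon$,
$$\|b\|^2=\langle b,BLw\rangle=\langle LBb,w\rangle\le\varepsilon\Big((1-\theta)\|Bb\|+\frac\theta\beta\|ABb\|\Big)\le\varepsilon\max\{\|b\|,u\varepsilon\}. \tag{4.4}$$
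Hence $\|b\|\le\varepsilon\max\{1,\sqrt u\}$. Insert this in (4.3) and note that
$$\Big(1+\frac1u\Big)\max\{1,\sqrt u\}\le1+\max\Big\{\frac1u,\sqrt u\Big\}\le c_1.\qquad ∎$$

The inequality $u\delta\le\alpha\|b\|$ is standard; it occurs in the proofs of [5, Proposition 4.2] and [4, Lemma 3.1]. For $\theta=1$, (4.4) is the classical argument behind the rate $\sqrt\delta$ for $x^\dagger\in R(A)$, that is, the simplest case of the moment inequality (see [2]). Proposition 2.1 makes that argument available for every concave $\varphi$.

**Remark 4.2.** No constant smaller than $\sqrt C$ is possible in Theorem 4.1, so $c_1$ is asymptotically sharp as $C\to\infty$. Indeed, let $\varphi(\lambda)=\lambda$ and $a=E=1$, and let $x^\dagger$ be a unit vector with $Ax^\dagger=x^\dagger$. Take $y^\delta=y$ and $\delta<1/C$. The error is $r=\alpha/(1+\alpha)$, rule (4.1) says $r^2=C\delta$, and $\varepsilon=\sqrt\delta$.

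The two usual examples are $\varphi(\lambda)=\lambda^p$, which is concave for $0<p\le1$, and $\varphi(\lambda)=[\ln\frac1\lambda]^{-p}$ with $p>0$, which is concave on $[0,e^{-(p+1)}]$. In the first case $\beta=(\delta/E)^{1/(p+1)}$. In the second, $\ln\frac E\delta=\ln\frac1\beta+p\ln\ln\frac1\beta$. Theorem 4.1 therefore gives [5, Corollaries 4.4 and 4.5] with the constant $c_1$.

**Corollary 4.3.** *Let Assumption A hold and let $x_\alpha^\delta$ be given by (1.2) and (4.1).*

(i) *If $\varphi(\lambda)=\lambda^p$ with $0<p\le1$, then $\|x_\alpha^\delta-x^\dagger\|\le c_1E^{1/(p+1)}\delta^{p/(p+1)}$.*

(ii) *If $\varphi(\lambda)=[\ln\frac1\lambda]^{-p}$ with $p>0$ and $a\le e^{-(p+1)}$, then $\|x_\alpha^\delta-x^\dagger\|\le c_1E[\ln\frac E\delta]^{-p}(1+o(1))$ as $\delta\to0$.*

## 5. Iterated Lavrentiev regularization

The method of order $m\ge1$ takes $x_\alpha^\delta=x_{\alpha,m}^\delta$, where
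$$x_{\alpha,0}^\delta=0,\qquad (A+\alpha I)x_{\alpha,k}^\delta=y^\delta+\alpha x_{\alpha,k-1}^\delta\quad(k=1,\dots,m). \tag{5.1}$$
Thus $x_\alpha^\delta=Gy^\delta$ with $G=\alpha^{-1}(B+\dots+B^m)$. By (3.1), $AG=I-B^m$ and $\|G\|\le m/\alpha$. Consequently,
$$y^\delta-Ax_\alpha^\delta=B^my^\delta,\qquad \|x_\alpha^\delta-x^\dagger\|\le\|B^mx^\dagger\|+\frac{m\delta}{\alpha}. \tag{5.2}$$

The next theorem contains [5, Theorems 5.1 and 5.2].

**Theorem 5.1.** *Let Assumption A hold, let $\varphi^{1/m}$ be concave, and let $x_\alpha^\delta$ be given by (5.1).*

(i) *If $\alpha=\beta$, then $\|x_\alpha^\delta-x^\dagger\|\le(1+m)E\rho^{-1}(\delta/E)$.*

(ii) *If $\alpha$ satisfies (4.1), then*
$$\|x_\alpha^\delta-x^\dagger\|\le c_mE\rho^{-1}\Big(\frac\delta E\Big),\qquad c_m=\max\Big\{1+\frac m{C-1},\ m+(C+1)^{\frac m{m+1}}\Big\}<c_0 .$$

**Proof.** Take $L$ and $w$ from (2.2). The operator $F=LB$ is self-adjoint, and $b:=B^mx^\dagger=F^mw$.

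If $\alpha=\beta$, then $F=(1-\theta)B+\theta(I-B)$ has norm at most one. So $\|b\|\le\varepsilon$, and (i) follows from (5.2).

For (ii), define $u$ by $u\delta=\|B^{m+1}y\|=\|ABb\|$. By (5.2), rule (4.1) says $\|B^{m+1}y^\delta\|=C\delta$. As before, $C-1\le u\le C+1$ and $u\delta\le\alpha\|b\|$. In particular $b\ne0$, and
$$\|x_\alpha^\delta-x^\dagger\|\le\Big(1+\frac mu\Big)\|b\|. \tag{5.3}$$
The numbers $s_k=\|F^kw\|$ are positive for $0\le k\le m$, and
$$s_0\le\varepsilon,\qquad s_m=\|b\|,\qquad s_{m+1}=\|LBb\|\le\max\{\|b\|,u\varepsilon\}.$$
We now repeat the usual proof of the moment inequality. By the Cauchy–Schwarz inequality,
$$s_k^2=\langle F^{k+1}w,F^{k-1}w\rangle\le s_{k+1}s_{k-1}\qquad(1\le k\le m).$$
Thus $s_1/s_0\le\dots\le s_{m+1}/s_m$. Multiplying the first $m$ quotients gives $s_m/s_0\le(s_{m+1}/s_m)^m$, and so
$$\|b\|^{m+1}\le\varepsilon\,\big(\max\{\|b\|,u\varepsilon\}\big)^m .$$
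Hence $\|b\|\le\varepsilon\max\{1,u^{m/(m+1)}\}$. Insert this in (5.3) and note that
$$\Big(1+\frac mu\Big)\max\big\{1,u^{\frac m{m+1}}\big\}\le\max\Big\{1+\frac mu,\ m+u^{\frac m{m+1}}\Big\}\le c_m.\qquad ∎$$

## 6. Concluding remarks

We know of two earlier routes to order optimality for the rule of Raus.

The proof in [5] first converts concavity of $\varphi$ into a pointwise inequality for the implicitly defined function $g$. It applies Jensen's inequality to a spectral integral and recovers the regularization error by inverting $\varphi$ and $\rho$. A separate estimate for $\alpha$, with a further inversion, controls the data error. Here the source function is used only in Proposition 2.1, and the single estimate (4.4) controls both parts of the error.

The second route goes through *quasi-optimality*, that is, a bound for the error by a multiple of
$$\inf_{\gamma>0}\big(\|\gamma(A+\gamma I)^{-1}x^\dagger\|+\delta/\gamma\big).$$
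For method (1.2) such a bound holds even in Banach spaces, by a result of Plato and Hämarik [7] (we rely on the account in [6, Example 3.2]); see also [9]. Together with an *a priori* estimate it yields order optimality with some constant. A proof of this type is written out for the related Raus–Gfrerer rule in [4, Section 3]. It uses the monotonicity of the regularization error in the parameter, an estimate for the difference of two regularized solutions, and different arguments for $\gamma\le\alpha$ and $\gamma>\alpha$.

Quasi-optimality also gives information when no source condition is imposed, and we do not reprove it. For the theorems of [5], none of these steps is needed. The proof of Theorem 4.1 works with one regularized solution, uses no *a priori* error bound, and never compares $\alpha$ with another parameter.
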